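# Horizon-Free Learning of Optimal Policies in Irreducible Mean Field Models with Kullback-Leibler Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bušić, Meyn and Cammardella solve Kullback-Leibler Quadratic (KLQ) control problems by averaged stochastic gradient ascent, and show that the scaled mean-square error converges when the horizon $K$ is fixed. This paper treats the same algorithm, for a finite state space and tracking errors that are bounded functions of the current state. There are three conclusions. 1. Each entry of the scaled error matrix converges at an explicit rate. If the nominal chain is irreducible, the constants do not depend on $K$. This can fail for a reducible chain. 2. For an irreducible chain, $O(\epsilon^{-2}\log K)$ trajectories give accuracy $\epsilon$ at all stages simultaneously. This order is optimal among methods that see only sampled tracking errors. 3. If the tracking errors are unknown, and are observed in bounded noise generated independently of the trajectory, then the two time-scale version of the algorithm also has an explicit limiting covariance. Entrywise convergence is again uniform in $K$ for an irreducible chain.**

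## I. Introduction

The subject of this paper is the amount of simulation needed to solve a mean field control problem over a long horizon.

Let $p^\circ$ be the pmf of a Markov chain $(X_0,\dots,X_K)$ on a finite set $\mathsf X$, with initial pmf $\nu_0$ and transition matrix $P_\circ$. Given $\kappa>0$ and functions $\mathcal E_k\colon\mathsf X\to\mathbb R$, the KLQ problem [4], [5] is to minimize

$$J(p)=D(p\|p^\circ)+\frac\kappa2\sum_{k=1}^K\big(\mathsf E_p[\mathcal E_k(X_k)]\big)^2$$

over pmfs with first marginal $\nu_0$. Throughout, $|\mathcal E_k|\le1$, which can be arranged by rescaling $\kappa$. The optimizer $p^*$ is determined by a Lagrange multiplier $\lambda^*\in\mathbb R^K$.

**Application to load control** In [4], the chain describes a thermostatically controlled load, and $\mathcal E_k$ is its mean tracking error over the $k$th sampling interval. A longer plan or a finer temperature grid increases $K$, which is also the number of parameters to be learned. Guarantees that require the number of iterations to be large compared with $K$ are therefore of limited use.

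**Contributions and organization** Let $\bar\lambda^m$ be the averaged stochastic gradient ascent (SGA) estimate after $m$ iterations, with $N$ trajectories per iteration and step-size $n^{-\varrho}$, $\frac12<\varrho<1$. The main result of [4], Prop. 4.1 there, is that for fixed $K$ the scaled error matrix converges to the Polyak-Ruppert covariance. This matrix is

$$\Sigma^*=\tfrac{\kappa^2}{N}G\Sigma_{\mathcal E}G,\qquad G=[I+\kappa H]^{-1}.\tag{1}$$

Here $\mathcal E=(\mathcal E_k(X_k))_{k\le K}$, $\Sigma_{\mathcal E}=\mathrm{Cov}(\mathcal E)$ and $H=\mathsf E[\mathrm{Cov}(\mathcal E\mid X_0)]$, all under $p^*$.

The formula in [4] has $\Sigma_{\mathcal E}$ in place of $H$. The two agree when $X_0$ is deterministic, but conditioning is needed in general: if $P_\circ=I$, the sampling law does not depend on the multiplier, and $G=I$. The conditional form of the Hessian appears in [17].

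The main result here is Prop. 4.1. It gives, for every model and every $m$ at least twice the burn-in,

$$\max_{j,k}\Big|\,\bar m\,\mathsf E\big[(\bar\lambda^m_j-\lambda^*_j)(\bar\lambda^m_k-\lambda^*_k)\big]-\Sigma^*_{jk}\Big|\le C\big(m^{\varrho-1}+m^{1-2\varrho}\big),\tag{2}$$

where $\bar m$ is the number of averaged iterates. For given $\varrho$, the constant is polynomial in $\kappa$ and in a memory length $T$ of $p^*$, and depends on nothing else. Sec. II shows that $T$ is bounded independently of $K$ when $P_\circ$ is irreducible. In that case the limit theorem of [4] holds uniformly over all horizons, including $K\gg m$, with no smallness condition on $\kappa$.

Sec. III contains the key inequality, which shows that the dual gradient is stabilizing in a norm localized around any one stage. Sec. IV proves (2), along with bounds on the worst error over all stages. It also gives error bounds for the concurrent estimation algorithm of [4] under an explicit noise model. Finite-time bounds for SGA and error bounds for concurrent estimation are both listed as open in [4].

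**Literature review** Following [21], mean-square limits for averaged stochastic approximation (SA) were obtained under Markovian noise in [3], [16]. Gadat and Panloup [10] bound the Euclidean mean-square error with a remainder of order $m^{-5/4}$. A different algorithm, which evaluates each sampled gradient at two points, has remainder $m^{-3/2}$ [24]. Recent concentration and Wasserstein bounds are in [12], [14].

These bounds are not uniform in the dimension. The obstacle in a Euclidean analysis is that the linearization error is controlled by the squared error of the unaveraged iterate, which here can be of order $Kn^{-\varrho}$. With $\varrho=2/3$, the bound (2) gives a remainder of order $m^{-4/3}$ in each entry, uniformly in $K$ for an irreducible chain.

Logarithmic dependence on dimension is known for averaged Q-learning [19], where the Bellman operator contracts in the supremum norm. No such contraction is assumed here. See also [18] for constant step-sizes and $\ell^s$ norms.

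Several ideas are borrowed. The use of Birkhoff's theorem comes from filter stability [1]. Monotonicity in exponentially weighted norms is the *decay-convexity* of [23], derived there from diagonal dominance for a deterministic problem. Here it is derived from an entropy bound on windows, of the kind familiar from one-dimensional Gibbs measures. Dimension-free local errors for Langevin algorithms [6], [15] are similar in spirit.

## II. Memory of the Optimal Chain

A Markov chain $(X_1,\dots,X_K)$, possibly inhomogeneous, satisfies condition (M$_T$) if the following holds.

**(M$_T$)** For $1\le a\le K-T$, the joint pmf $\Pi$ of $(X_a,X_{a+T})$ satisfies
$$\Pi(x,y)\Pi(x',y')\le4\,\Pi(x,y')\Pi(x',y)\quad\text{for all }x,x',y,y'.$$

The *memory* of $p^*$ is the least integer $T\ge1$ such that $p^*(\,\cdot\mid X_0=x_0)$ satisfies (M$_T$) whenever $\nu_0(x_0)>0$. The condition is vacuous for $T=K$, so the memory is always defined.

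A function of $X_k$ is regarded as a function on the support of $X_k$, and $\mathrm{sp}(f)=\max f-\min f$.

We use Birkhoff's theorem [2], [22, Ch. 3] in the following form. Let $\mathsf W$ be a positive matrix whose largest cross-ratio $\mathsf W(x,y)\mathsf W(x',y')/[\mathsf W(x,y')\mathsf W(x',y)]$ is $c^2$. Then the map $f\mapsto\log\mathsf We^f$ has Lipschitz constant exactly $(c-1)/(c+1)$ with respect to $\mathrm{sp}$. For any stochastic matrix this map is non-expansive.

Let $P_{jk}f=\mathsf E[f(X_k)\mid X_j=\cdot\,]$, for either order of $j$ and $k$. Condition (M$_T$) forces $\Pi$ to be positive on the product of the supports, and is invariant under time reversal. It therefore implies

$$\mathrm{sp}\big(\log P_{jk}e^f-\log P_{jk}e^{f'}\big)\le\theta_{jk}\,\mathrm{sp}(f-f'),\qquad \mathrm{sp}(P_{jk}f)\le\theta_{jk}\,\mathrm{sp}(f),\tag{3}$$

where $\theta_{jk}=3^{-\lfloor|j-k|/T\rfloor}$, so that $\sum_k\theta_{jk}\le3T$. The second bound is the linearization of the first.

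**Proposition 2.1:** Suppose that $P_\circ$ is irreducible. Choose $\ell\ge1$ and $\epsilon_0>0$ such that $P_\circ^\ell(x,y)\ge\epsilon_0$ whenever $x$ and $y$ lie in the same cyclic class. Then, for every $K$ and $\{\mathcal E_k\}$,
$$T\le\ell\,\big\lceil\epsilon_0^{-1}e^{2\kappa(\ell-1)}\big\rceil .$$

*Proof* We use the form (4) of $p^*$, recalled below, in which $|\lambda_k^*|\le\kappa$. Given $X_0$, the states $X_a$ and $X_{a+i\ell}$ lie in one known cyclic class. Up to non-negative row and column factors, their joint pmf is a product of $i$ matrices on this class, each of the form
$$\mathsf W(x,y)=\mathsf E_\circ\Big[\exp\Big(\sum_{b<k\le b+\ell}\lambda_k^*\mathcal E_k(X_k)\Big)\mathbb I\{X_{b+\ell}=y\}\,\Big|\,X_b=x\Big].$$
The term $k=b+\ell$ cancels in cross-ratios, so these are at most $\omega^{-2}$ with $\omega=\epsilon_0e^{-2\kappa(\ell-1)}$. Each factor thus has Lipschitz constant at most $(1-\omega)/(1+\omega)\le e^{-2\omega}$. For $i=\lceil1/\omega\rceil$ the product has constant below $1/3$, so its cross-ratios are at most $4$. ∎

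The bound is crude, and the results below are stated in terms of the actual memory $T$.

**Conventions** The letter $C$ denotes a constant bounded by $c(\varrho)[(1+\kappa)T]^{d}$, with $d$ absolute. Its value may change from line to line, and $O(\cdot)$ hides such a constant. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

For $v\in\mathbb R^K$, the symbol $O_p(v)$ denotes a quantity bounded in absolute value by $\sum_ka_k|v_k|^p$. The weights $a_k\ge0$ are deterministic, do not depend on $v$, and satisfy $\sum_ka_k\le C$. For a function, the bound refers to its span. Young's inequality gives $O_pO_q=O_{p+q}$ for scalars, and $O_p$ is preserved by linear combinations whose coefficients have absolute sum at most $C$.

## III. Optimal Control

### A. The dual problem

For $\lambda\in\mathbb R^K$ let

$$p^\lambda(x)=p^\circ(x)\exp\Big(\sum_{k=1}^K\lambda_k\mathcal E_k(x_k)-\Gamma^\lambda(x_0)\Big),\tag{4}$$

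with $\Gamma^\lambda$ chosen so that the first marginal is $\nu_0$. This pmf is Markovian. Write $\mu(\lambda)$ and $\Sigma_{\mathcal E}(\lambda)$ for the mean and covariance of $\mathcal E$ under $p^\lambda$.

The dual function $\varphi^*(\lambda)=-\langle\nu_0,\Gamma^\lambda\rangle-\|\lambda\|^2/(2\kappa)$ is strongly concave, with
$$\bar f(\lambda):=\kappa\nabla\varphi^*(\lambda)=-\lambda-\kappa\mu(\lambda).$$
The multiplier $\lambda^*$ is the unique root of $\bar f$, and $p^*=p^{\lambda^*}$ [4, Prop. 3.1]. In particular $\|\lambda^*\|_\infty\le\kappa$.

### B. Perturbations of arbitrary size

When $K\gg m$, some coordinates of the iterates may be far from $\lambda^*$. We therefore need expansions that hold for all perturbations, although mixing is quantified only at the optimizer.

Let $Q$ be the law of a chain satisfying (M$_T$), and let $Q^g\propto Q\exp(\sum_kg_k(x_k))$ for arbitrary functions $g_k$. Set
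$$\Delta_jf=\mathsf E_{Q^g}[f(X_j)]-\mathsf E_Q[f(X_j)],\qquad |g|=(\mathrm{sp}(g_k))_{k\le K},\qquad s_j=\sum_k\theta_{jk}\,\mathrm{sp}(g_k).$$
Covariances and third joint central moments $c_3$ are taken under $Q$.

**Proposition 3.1:** (i) The log-likelihood ratio of the two laws of $X_j$ has span at most $s_j$, and $|\Delta_jf|\le\frac14s_j\,\mathrm{sp}(f)$. The two laws of $(X_j,X_k)$ are within $\frac14(s_j+s_k)$ in total variation.

(ii) If $|f|\le1$, then $\Delta_jf-\sum_k\mathrm{Cov}(f(X_j),g_k(X_k))$ is $O_2(|g|)$, and is equal to
$$\tfrac12\sum_{k,l}c_3\big(f(X_j),g_k(X_k),g_l(X_l)\big)+O_3(|g|).$$

*Proof* Define
$$u_j=\log\mathsf E_Q\big[e^{\sum_{k<j}g_k(X_k)}\mid X_j=\cdot\,\big],\qquad v_j=\log\mathsf E_Q\big[e^{\sum_{k>j}g_k(X_k)}\mid X_j=\cdot\,\big],$$
and $z_k=g_k+v_k$. Since $v_K=0$ and $e^{v_{k-1}}=P_{k-1,k}e^{z_k}$, there is a telescoping representation
$$v_j=\sum_{k>j}\big(\log P_{jk}e^{g_k+v_k}-\log P_{jk}e^{v_k}\big).$$
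Only unperturbed kernels appear. Applying (3) to this sum and to its time reversal gives

$$\mathrm{sp}(u_j)+\mathrm{sp}(g_j)+\mathrm{sp}(v_j)\le s_j.\tag{5}$$

The law of $X_j$ under $Q^g$ is its law under $Q$ tilted by $h_j=u_j+g_j+v_j$. Consider the mean of $f$ under the tilt $th_j$, $0\le t\le1$. Its first derivative in $t$ is a covariance, bounded by $\frac14\mathrm{sp}(f)\mathrm{sp}(h_j)$. This proves the bound on $\Delta_jf$.

Conditioning on $X_j$ multiplies later joint pmfs by row factors, and so preserves (M$_T$). For $k>j$, the same bound therefore applies to the conditional law of $X_k$ given $X_j$. This completes (i).

For (ii), put $b_k=v_k-P_{k,k+1}z_{k+1}$. Taylor's theorem for a log moment generating function, with $\mathrm{sp}(z_{k+1})=O_1$, gives
$$b_k=O_2,\qquad b_k=\tfrac12\mathrm{Var}(z_{k+1}\mid X_k)+O_3 .$$
Iterating the definition of $b_k$,
$$v_j=\sum_{k>j}P_{jk}g_k+\sum_{j\le k<K}P_{jk}b_k .$$
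By (3), the first sum is $O_1$ and the second is $O_2$. Thus $z_k=z_k'+O_2$, where $z_k'=O_1$ is linear in $g$. Replacing $z_{k+1}$ by $z_{k+1}'$ in the variance costs $O_3$, so the second sum is quadratic in $g$ up to $O_3$.

The same holds for $u_j$. Hence $h_j=h_j'+O_2=h_j'+h_j''+O_3$, with $h_j'=O_1$ linear and $h_j''$ quadratic in $g$.

For $p=2,3$, the $p$th derivative in $t$ of the tilted mean is a joint cumulant, bounded by an absolute constant times $\mathrm{sp}(h_j)^p$. Consequently,
$$\Delta_jf=\mathrm{Cov}(f,h_j')+O_2=\mathrm{Cov}(f,h_j'+h_j'')+\tfrac12c_3(f,h_j',h_j')+O_3 .$$
These polynomials in $g$ must be the Taylor polynomials of $\Delta_jf$ at $g=0$, which are the ones stated. ∎

The coefficients in (ii) are summable. Indeed, (3) gives, for $j\le k\le l$ and functions bounded by one,

$$|\mathrm{Cov}(f(X_j),f'(X_k))|\le\theta_{jk},\qquad |c_3(f(X_j),f'(X_k),f''(X_l))|\le8\,\theta_{jk}\theta_{kl}.\tag{6}$$

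The second bound follows by conditioning on $X_k$.

### C. Localized monotonicity

Fix a stage $j$, and let
$$\gamma=\frac1{96(1+\kappa)T^2},\qquad w_k=e^{-\gamma|k-j|},\qquad\langle v,v'\rangle_w=\sum_kw_kv_kv_k'.$$
The associated norm satisfies $|v_j|\le\|v\|_w\le C\|v\|_\infty$. Every statement involving $w$ holds for each choice of $j$.

**Proposition 3.2:** In the setting of Prop. 3.1,
$$\|s\|_w^2\le24T^2\big\||g|\big\|_w^2,\qquad\sum_kw_k\,\Delta_kg_k\ge-12\gamma T^2\big\||g|\big\|_w^2 .$$

*Proof* By Cauchy-Schwarz, $s_k^2\le3T\sum_l\theta_{kl}\,\mathrm{sp}(g_l)^2$. Since $\gamma T\le\frac12$,
$$\sum_kw_k\theta_{kl}\le2Tw_l\sum_{i\ge0}3^{-i}e^{(i+1)/2}\le8Tw_l .$$
This gives the first bound.

On a window $(X_a,\dots,X_b)$, the log-likelihood ratio of $Q^g$ to $Q$ is $u_a+\sum_{k=a}^bg_k+v_b$ plus a constant. The sum of the two KL divergences between the window marginals is non-negative, which means
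$$\Delta_au_a+\sum_{k=a}^b\Delta_kg_k+\Delta_bv_b\ge0 .$$
Apply (5) and Prop. 3.1 (i) to the two boundary terms, noting that $u_1=v_K=0$. With $s_k=0$ outside $\{1,\dots,K\}$, we obtain for each $i\ge0$,
$$\sum_{k:\,|k-j|\le i}\Delta_kg_k\ge-\tfrac14\big(s_{j-i}^2+s_{j+i}^2\big).$$
Multiply by $(1-e^{-\gamma})e^{-\gamma i}$ and sum over $i$. The left side becomes $\sum_kw_k\Delta_kg_k$, and the right side is at least $-\frac\gamma2\|s\|_w^2$. ∎

**Proposition 3.3:** Let $A=I+\kappa H$. For every $\delta\in\mathbb R^K$:

(i) $\langle\delta,\bar f(\lambda^*+\delta)\rangle_w\le-\frac12\|\delta\|_w^2$.

(ii) $\bar f(\lambda^*+\delta)=-A\delta+r(\delta)$, where $r_k(\delta)=O_2(\delta)$ and $r_k(\delta)=\delta^{\intercal}\Lambda_k\delta+O_3(\delta)$. The entries of each matrix $\Lambda_k$ have absolute sum at most $C$.

(iii) Each entry of $\Sigma_{\mathcal E}(\lambda^*+\delta)-\Sigma_{\mathcal E}$ is $O_1(\delta)$.

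(iv) $\langle\delta,A\delta\rangle_w\ge\frac12\|\delta\|_w^2$, $\ \|A\delta\|_w\le C\|\delta\|_w$, and $\|A\|_\infty+\|G\|_\infty\le C$.

*Proof* Take $Q=p^*(\,\cdot\mid x_0)$ and $g_k=\delta_k\mathcal E_k$, so that $\mathrm{sp}(g_k)\le2|\delta_k|$, and average over $x_0\sim\nu_0$. Part (i) follows from Prop. 3.2, because $48\kappa\gamma T^2\le\frac12$. Parts (ii) and (iii) follow from Prop. 3.1 and (6).

Linearizing (i) gives the first bound in (iv). The two bounds on the size of $A$ follow from $|H_{kl}|\le\theta_{kl}$ and the first calculation in the proof of Prop. 3.2. Finally, $|\delta_j|\le\|\delta\|_w\le2\|A\delta\|_w\le C\|A\delta\|_\infty$ for every $j$, which bounds $G$. ∎

## IV. Monte-Carlo Methods

### A. Stochastic gradient ascent

The algorithm is that of [4, Sec. IV-A]. Let $\mathcal F_n$ denote the history through iteration $n$. Draw $N$ independent trajectories $X^{n+1,i}$ from $p^{\lambda^n}$, and set

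$$\lambda_k^{n+1}=(1-\alpha_{n+1})\lambda_k^n-\alpha_{n+1}\frac\kappa N\sum_{i=1}^N\mathcal E_k(X_k^{n+1,i}),\qquad\alpha_n=n^{-\varrho}.\tag{7}$$

For a burn-in $m_0\ge0$, let $\bar m=m-m_0$ and $\bar\lambda^m=\bar m^{-1}\sum_{n=m_0+1}^m\lambda^n$. Write $\delta^n=\lambda^n-\lambda^*$ and $\bar\delta^m=\bar\lambda^m-\lambda^*$. Then

$$\delta^{n+1}=\delta^n+\alpha_{n+1}\big[-A\delta^n+r(\delta^n)+D^{n+1}\big],\tag{8}$$

where $D^{n+1}$ is a martingale difference with conditional covariance $\frac{\kappa^2}N\Sigma_{\mathcal E}(\lambda^n)$.

Since $\alpha_1=1$, we have $\|\lambda^n\|_\infty\le\kappa$ for $n\ge1$, whatever $\lambda^0$ may be. For $n\ge1$, the coordinates of $\delta^n$, of $D^{n+1}$, and of the bracket in (8) are thus bounded by $2\kappa$.

### B. Rates of convergence

Denote $e_m=m^{\varrho-1}+m^{1-2\varrho}$. Taking weighted geometric means of the two terms shows that $e_m\ge\max(m^{-\varrho/2},m^{-1/3})$.

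**Proposition 4.1:** Let $\frac12<\varrho<1$. Then $\lambda^n\to\lambda^*$ almost surely, and the following hold for all $m\ge\max(1,2m_0)$.

(i) For all $j,k$: $\ \big|\bar m\,\mathsf E[\bar\delta^m_j\bar\delta^m_k]-\Sigma^*_{jk}\big|\le Ce_m$.

(ii) For all $k$ and $t\ge1$,
$$\mathsf P\Big\{\bar m\,(\bar\delta_k^m)^2>2t\Big(\Sigma^*_{kk}+C\sqrt{e_m+t/m}\Big)\Big\}\le4e^{-t}.$$

(iii) If $\mathcal N$ is a centered Gaussian vector with covariance $\Sigma^*$, then
$$\Big|\sqrt{\bar m}\,\mathsf E\|\bar\delta^m\|_\infty-\mathsf E\|\mathcal N\|_\infty\Big|\le C\sqrt{e_m}\,\log^{3/2}(2K).$$

Here $C\le c(\varrho)[(1+\kappa)T]^d$ with $d$ absolute. If $P_\circ$ is irreducible, $C$ may be taken to depend only on $(P_\circ,\kappa,\varrho)$.

*Proof* Prop. A.1 shows that each $\delta_k^n$ has sub-Gaussian norm at most $C\sqrt{\alpha_n}$. Almost sure convergence follows from the Borel-Cantelli lemma. It also follows that $O_p(\delta^n)$ has $L_2$ norm $O(\alpha_n^{p/2})$ for $p\le4$.

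As in [21], divide (8) by $\alpha_{n+1}$ and sum over $m_0<n\le m$:

$$\bar m\,\bar\delta^m=G(M+R-B),\qquad M=\sum D^{n+1},\quad R=\sum r(\delta^n),\quad B=\sum\frac{\delta^{n+1}-\delta^n}{\alpha_{n+1}}.\tag{9}$$

Summation by parts gives $B=\sum_{n=m_0+1}^{m+1}c_n\delta^n$. The end coefficients are $-1/\alpha_{m_0+2}$ and $1/\alpha_{m+1}$, and $|c_n|\le n^{\varrho-1}$ in between. Hence

$$\sum|c_n|\le Cm^\varrho,\qquad\sum|c_n|\sqrt{\alpha_n}\le Cm^{\varrho/2}.\tag{10}$$

*Part (i).* All bounds are entrywise. Prop. 3.3 and (10) give
$$\mathsf E[MM^{\intercal}]=\bar m\tfrac{\kappa^2}N\Sigma_{\mathcal E}+O(m^{1-\varrho/2}),\qquad\mathsf E[(R-B)(R-B)^{\intercal}]=O(m^{2-2\varrho}+m^\varrho).$$
In the expected product of $M_j$ with a function of $\delta^n$, we may replace $M_j$ by $\mathsf E[M_j\mid\mathcal F_n]$. Prop. A.3 then gives
$$\mathsf E[MB^{\intercal}]=O(m^\varrho),\qquad\mathsf E[MR^{\intercal}]=O(m^{1-\varrho/2}).$$
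Every error term is $O(me_m)$. Since $\|G\|_\infty\le C$, (i) follows from (9).

*Part (ii).* For $t>m$ the claim follows from $|\bar\delta_k^m|\le2\kappa$, so assume $t\le m$.

By Prop. 3.3 and Cauchy-Schwarz, there is a deterministic probability vector $a$ with the following property. If $S=\sum_{n=1}^m\sum_la_l(\delta_l^n)^2$, then $|(GR)_k|\le CS$, and the predictable quadratic variation of $(GM)_k$ is at most $\bar m\Sigma^*_{kk}+C\sqrt{mS}$.

By Prop. A.1 and Jensen's inequality, $S\le C(m^{1-\varrho}+t)$ except with probability $e^{-t}$. By (10) and the triangle inequality for the sub-Gaussian norm, $|(GB)_k|\le C\sqrt t\,m^{\varrho/2}$ except with probability $e^{-t}$.

Freedman's inequality [9] applies to a martingale with increments bounded by $c$. With probability at most $2e^{-t}$, its modulus exceeds $\sqrt{2vt}+\frac23ct$ while its predictable variation is at most $v$. Take $v=\bar m\Sigma^*_{kk}+C\sqrt{m(m^{1-\varrho}+t)}$. Except with probability $4e^{-t}$,
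$$\bar m|\bar\delta_k^m|\le\sqrt{2vt}+C\big(t+m^{1-\varrho}+\sqrt t\,m^{\varrho/2}\big).$$
Divide by $\sqrt{2t\bar m}$ and square, using $\Sigma^*_{kk}\le C$ and $e_m+t/m\le3$.

*Part (iii).* Put $\mathsf L=\log(2K)$. Prop. A.1 gives $\mathsf E\|\delta^n\|_\infty^2\le C\mathsf L\alpha_n$, and hence $\mathsf E\|G(R-B)\|_\infty\le C\mathsf L\sqrt{me_m}$.

For $GM/\sqrt{\bar m}$ we use Lindeberg's method with the smooth maximum $\psi(z)=b^{-1}\log\sum_k2\cosh(bz_k)$. This function is within $\mathsf L/b$ of $\|z\|_\infty$. Its second and third partial derivatives have absolute sums at most $2b$ and $6b^2$ [7].

Replace the increments $GD^{n+1}$, from last to first, by independent copies of $\mathcal N$. The first-order terms have zero mean. The conditional covariances differ from $\Sigma^*$ by at most $C\|\delta^n\|_\infty$ in each entry, and $\mathsf E\|\mathcal N\|_\infty^3\le C\mathsf L^{3/2}$. The total error is therefore at most
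$$C\big(\mathsf L/b+b\,m^{-\varrho/2}\mathsf L^{1/2}+b^2m^{-1/2}\mathsf L^{3/2}\big).$$
The choice $b=e_m^{-1/2}$ completes the proof. ∎

Two consequences concern the learned policy.

*Accuracy at every stage.* By (ii), the bound $|\bar\delta_k^m|\le2\kappa$, and a union bound, with probability at least $1-\epsilon'$,

$$\|\bar\lambda^m-\lambda^*\|_\infty\le C\sqrt{\log(4K/\epsilon')/m}.\tag{11}$$

The transition probabilities of $p^{\bar\lambda^m}$ are those of $p^*$ tilted by the functions $z_k$ in the proof of Prop. 3.1. By (5), at reachable states they are all within a factor $\exp(6T\|\bar\delta^m\|_\infty)$ of the optimal ones.

*Duality gap.* Direct substitution gives $J(p^\lambda)-\varphi^*(\lambda)=\|\bar f(\lambda)\|^2/(2\kappa)$. Part (ii) implies $\mathsf E[(\bar\delta_k^m)^4]\le C/m^2$. Part (i) and Prop. 3.3 then yield
$$\Big|\bar m\,\mathsf E\big[J(p^{\bar\lambda^m})-\varphi^*(\bar\lambda^m)\big]-\frac\kappa{2N}\operatorname{tr}\Sigma_{\mathcal E}\Big|\le\frac{CKe_m}\kappa .$$

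### C. Concurrent estimation of the tracking errors

Now suppose that the functions $\mathcal E_k$ are unknown, and are observed as follows.

**(A1)** With each trajectory one observes $Y_k=y_k(X_k,\Xi)\in[-1,1]$, $1\le k\le K$. Here $\Xi$ is a fresh copy of a fixed random element, independent of the trajectories, and $\mathsf E[y_k(x,\Xi)]=\mathcal E_k(x)$.

The noise may be arbitrarily dependent across stages. After normalization, (A1) covers the semi-Markov load model of [4] if the reference signal is constant, or if it is bounded and the sampling intervals are independent of the state process.

All vectors indexed by $(k,x)$ are restricted to pairs with $p^*\{X_k=x\}>0$, and $\pi_{\min}$ is the least of these probabilities. For a batch of $N$ trajectories, let $\chi_k(x)$ indicate that at least one of them has $X_k=x$. Let $\widehat Y_k(x)$ be the average of $Y_k$ over those that do, and let $\bar Y$ be the average of $Y$ over the whole batch.

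The algorithm of [4, Sec. IV-C] samples from (4) with $(\lambda,\mathcal E)$ replaced by $(\lambda^n,\mathcal E^n)$. Starting from $|\mathcal E^0|\le1$, it updates

$$\begin{aligned}\lambda^{n+1}&=\lambda^n+\alpha_{n+1}\big(-\lambda^n-\kappa\bar Y^{n+1}\big),\\ \mathcal E^{n+1}&=\mathcal E^n+\beta_{n+1}\,\chi^{n+1}\big(\widehat Y^{n+1}-\mathcal E^n\big),\qquad\beta_n=n^{-\varrho'}.\end{aligned}\tag{12}$$

Products are coordinatewise, and we adopt the convention that unvisited entries are left unchanged.

With expectations under $p^*$, define $q=\mathsf E[\chi]$ and
$$Z=q^{-1}\chi\,(\widehat Y-\mathcal E),\qquad(L\eta)_j=\sum_k\lambda_k^*\,\mathsf E\big[\mathrm{Cov}(\mathcal E_j(X_j),\eta_k(X_k)\mid X_0)\big].$$
By (6), $\|L\|_\infty\le3\kappa T$.

**Proposition 4.2:** Suppose that (A1) holds and $\frac12<\varrho'\le\varrho<1$. Then $(\lambda^n,\mathcal E^n)\to(\lambda^*,\mathcal E)$ almost surely. For $m\ge\max(1,2m_0)$,
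$$\max_{j,k}\big|\bar m\,\mathsf E[\bar\delta_j^m\bar\delta_k^m]-\widehat\Sigma_{jk}\big|\le C'\big(m^{(\varrho-1)/2}+m^{1/2-\varrho'}\big),$$
where $\widehat\Sigma=\kappa^2G\,\mathrm{Cov}(\bar Y+LZ)\,G$, with the covariance taken under $p^*$. The constant $C'$ depends only on $(\kappa,T,\pi_{\min},N,\varrho,\varrho')$. If $P_\circ$ is irreducible, it may be taken independent of $K$.

The term $LZ$ is the effect of learning $\mathcal E$, and it vanishes for noiseless observations. Polynomial dependence of $C'$ on its arguments is not claimed.

*Proof* Let $\eta^n=\mathcal E^n-\mathcal E$ and $h_k^n=\max_x|\eta_k^n(x)|$. Given $X_0$, the sampling law is $p^*$ tilted by
$$g_k=\lambda_k^n\mathcal E_k^n-\lambda_k^*\mathcal E_k=\delta_k^n\mathcal E_k+\lambda_k^n\eta_k^n .$$
For $n\ge1$ we have $\mathrm{sp}(g_k)\le4\kappa$. Prop. 3.1 (i) then shows that $q^n:=\mathsf E[\chi^{n+1}\mid\mathcal F_n]\ge\pi_{\min}e^{-12\kappa T}$. By (A1),
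$$\eta^{n+1}=\eta^n+\beta_{n+1}(-q^n\eta^n+\zeta^{n+1}),\qquad\zeta^{n+1}=qZ^{n+1}-(\chi^{n+1}-q^n)\eta^n,$$
and $\zeta^{n+1}$ is a bounded martingale difference.

*Step 1: fourth moments.* Write $\delta_k^n\Delta_k\mathcal E_k=\Delta_kg_k-\lambda_k^n\Delta_k\eta_k^n$, and use $\mathrm{sp}(g_k)\le2|\delta_k^n|+2\kappa h_k^n$. Prop. 3.2 gives
$$\begin{aligned}\big\langle\delta^n,\,-\lambda^n-\kappa\,\mathsf E[\bar Y^{n+1}\mid\mathcal F_n]\big\rangle_w&\le-\tfrac12\|\delta^n\|_w^2+C\|h^n\|_w\big(\|\delta^n\|_w+\|h^n\|_w\big)\\&\le-\tfrac14\|\delta^n\|_w^2+C\|h^n\|_w^2 .\end{aligned}$$
Consequently, each of the two triples
$$(V_n,a_n,U_n)=\big(\eta_k^n(x)^2,\ \beta_n,\ 4\beta_n\big),\qquad\big(\|\delta^n\|_w^2,\ \alpha_n,\ C\|h^n\|_w^2+C\alpha_n\big)$$
satisfies
$$0\le V_{n+1}\le(1-ca_{n+1})V_n+a_{n+1}(U_n+\xi_{n+1}).$$
Here $1/C'\le c\le1$, and $\xi_{n+1}$ is a martingale difference with $\xi_{n+1}^2\le C'V_n$. Squaring, and using convexity and Young's inequality,
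$$\mathsf E[V_{n+1}^2]\le(1-\tfrac c2a_{n+1})\mathsf E[V_n^2]+C'a_{n+1}\big(\mathsf E[U_n^2]+a_{n+1}^2\big).$$
Apply (14) to the first triple and then to the second, noting that each stage has at most $1/\pi_{\min}$ states. Both $h_k^n$ and $\delta_k^n$ then have $L_4$ norm at most $C'\sqrt{\beta_n}$. Almost sure convergence follows because $\sum\beta_n^2<\infty$.

*Step 2: linearization.* Let $F=\kappa L\operatorname{diag}(q)^{-1}$. Expand the mean of $\bar Y^{n+1}$ by Prop. 3.1 (ii), with $g_k=\delta_k^n\mathcal E_k+\lambda_k^*\eta_k^n+\delta_k^n\eta_k^n$. Bound $q^n-q$ by Prop. 3.1 (i). The terms linear in $\eta^n$ cancel in the combination

$$\frac{\delta^{n+1}-\delta^n}{\alpha_{n+1}}-F\,\frac{\eta^{n+1}-\eta^n}{\beta_{n+1}}=-A\delta^n+\hat r^n+\widehat D^{n+1}.\tag{13}$$

Here $\widehat D^{n+1}=-\kappa(\bar Y^{n+1}-\mathsf E[\bar Y^{n+1}\mid\mathcal F_n])-F\zeta^{n+1}$. By Step 1, each coordinate of $\hat r^n$ has $L_2$ norm at most $C'\beta_n$.

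*Step 3: decoupling.* We use a change of variables of the type in [13], [20]. Let $\sigma_n=\alpha_n/\beta_n$ and $\hat\delta^n=\delta^n-\sigma_nF\eta^n$. From (13),
$$\hat\delta^{n+1}=(I-\alpha_{n+1}A)\hat\delta^n+\alpha_{n+1}\big(\widehat D^{n+1}+\hat r^n-\sigma_nAF\eta^n\big)+(\sigma_n-\sigma_{n+1})F\eta^n .$$
We have $\beta_n\le\sqrt{\alpha_n}$, $\ \sigma_n\sqrt{\beta_n}\le\sqrt{\alpha_n}$, and $0\le\sigma_n-\sigma_{n+1}\le2\alpha_{n+1}\sigma_n$. The inputs other than $\widehat D^{n+1}$ therefore have coordinatewise $L_2$ norm at most $C'\alpha_n^{3/2}$.

Apply Prop. A.2 with $a=\frac12$ to these inputs, and with $a=1$ to the variance of the martingale part. This shows that $\hat\delta_k^n$, and hence $\delta_k^n$, has $L_2$ norm at most $C'\sqrt{\alpha_n}$.

*Step 4: averaging.* Sum (13) and use (10) for both step-size sequences. Each coordinate of $\bar m\bar\delta^m-G\sum\widehat D^{n+1}$ has $L_2$ norm at most $C'(m^{\varrho/2}+m^{1-\varrho'})$.

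Up to a coordinatewise $L_2$ error $C'\sqrt{\beta_n}$, the vector $\widehat D^{n+1}$ is $-\kappa(\bar Y^{n+1}+LZ^{n+1})$ minus its conditional mean. Each coordinate of $\bar Y$ or $Z$ is a bounded function of the noise and of the batch at a single stage. The two-stage bound in Prop. 3.1 (i) therefore gives
$$\mathsf E[\widehat D^{n+1}(\widehat D^{n+1})^{\intercal}]=\kappa^2\mathrm{Cov}(\bar Y+LZ)$$
up to $C'\sqrt{\beta_n}$ in each entry. The stated bound follows, since $m^{-\varrho'/2}\le m^{1/2-\varrho'}$.

Finally, suppose that $P_\circ$ is irreducible. The positive entries of $\nu_0P_\circ^k$ are then bounded below uniformly in $k$. By Prop. 3.1 (i) with $g_k=-\lambda_k^*\mathcal E_k$, the marginals of $p^*$ and $p^\circ$ agree within a factor $e^{6\kappa T}$. With Prop. 2.1, this bounds both $T$ and $1/\pi_{\min}$ independently of $K$. ∎

### D. Examples

The first example shows that the order in (11) is optimal for methods which, like the recursion (7), work from sampled values of $\mathcal E$. It does not apply to methods that compute directly from $P_\circ$ and the functions $\mathcal E_k$.

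**Proposition 4.3:** Let $\kappa=1$ and $K\ge16$. Consider a procedure that adaptively selects $n$ multipliers $\lambda$, and for each observes one sample of the vector $\mathcal E$ under $p^\lambda$. It has no other information about the functions $\mathcal E_k$, and returns an estimate $\hat\lambda$. There is a three-state model with $T=1$ for which
$$\mathsf P\Big\{\|\hat\lambda-\lambda^*\|_\infty\ge\tfrac19\min\big(1,\sqrt{(\log K)/n}\big)\Big\}\ge\tfrac12 .$$

*Proof* Put $b=\min(1,\sqrt{(\log K)/(8n)})$. Let the nominal states be i.i.d. on $\{-1,0,1\}$, with mass $\tanh b$ at $0$ and equal mass at $\pm1$. In model $i\in\{0,\dots,K\}$, set $\mathcal E_k(\pm1)=\pm1$, and let $\mathcal E_k(0)$ be $1$ if $k=i$ and $-1$ otherwise.

Under $p^\lambda$ the observations are independent signs, with mean $\tanh(\lambda_k+b)$ if $k=i$ and $\tanh(\lambda_k-b)$ otherwise. Thus $\lambda_i^*=-l$ and all other coordinates equal $l$, where $l=\tanh(b-l)\ge b/3$. An estimate with error below $l$ identifies $i$.

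For any $\lambda$, the KL divergence of one observation under model $i$ from that under model $0$ is at most $2b^2$. By the chain rule and Fano's inequality, the average error probability over $1\le i\le K$ is at least $1-(2nb^2+\log2)/\log K\ge\frac12$. ∎

The second example shows that some restriction on memory is necessary for uniformity in $K$.

**Proposition 4.4:** Let $\kappa=N=1$ and $\frac12<\varrho<1$, with $m_0$ fixed. There is a reducible four-state model with $\Sigma^*_{11}\le1$ for every $K$, such that for $K=m$ and all large $m$,
$$m\,\mathsf E[(\bar\delta_1^m)^2]\ge m^{1-\varrho}/40 .$$

*Proof* The states $-1,0,1$ are absorbing, and a fourth state $o$ moves to $0$ or $1$ with equal probability. Let $\nu_0$ be uniform on $\{o,-1,1\}$. Set $\mathcal E_k(o)=0$, and $\mathcal E_k(x)=x$ otherwise. Both $H$ and $\Sigma_{\mathcal E}$ are non-negative multiples of $\mathbf 1\mathbf 1^{\intercal}$, which gives $\Sigma^*_{11}\le1$.

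For $n\ge1$, the coordinates of $\lambda^n$ share a common value $y_n$, with
$$y_{n+1}=(1-\alpha_{n+1})y_n-\alpha_{n+1}X_1^{n+1},\qquad\mathsf E[X_1^{n+1}\mid\mathcal F_n]=\tfrac13\big(1+e^{-Ky_n}\big)^{-1}.$$
The fixed point equation gives $|\lambda_1^*|\le(\log K)/K$ for $K\ge2$.

Let $z_n$ follow the same recursion with $X_1$ replaced by $\mathcal E_1(X_0)\le X_1$. Then $y_n\le z_n$, and $z_n$ is a weighted sum of independent uniform variables on $\{-1,0,1\}$. Induction gives $\mathsf E[z_n^2]\ge\alpha_n/3$, and also $\mathsf E[z_n^4]\le3\,\mathsf E[z_n^2]^2$. By Hölder's inequality and symmetry,
$$\mathsf E[y_n^-]\ge\mathsf E[z_n^-]\ge\sqrt{\alpha_n}/6 .$$

When $y_n>0$, the conditional mean of $X_1^{n+1}$ is at least $1/6$. Hence
$$\mathsf E[(y_{n+1}^+)^2]\le(1-2\alpha_{n+1})\mathsf E[(y_n^+)^2]-\tfrac13\alpha_{n+1}\mathsf E[y_n^+]+4\alpha_{n+1}^2 .$$
Dividing by $\alpha_{n+1}$ and summing gives $\sum_{n=1}^m\mathsf E[y_n^+]\le3+12\sum_{n=1}^m\alpha_n$.

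Thus $\mathsf E[\bar\lambda_1^m]\le-m^{-\varrho/2}/6+c(\varrho)m^{-\varrho}$ for every $K$ and $m\ge2m_0$. With $K=m$, the squared bias alone gives the claim. ∎

## V. Conclusions

For an irreducible nominal chain, the Polyak-Ruppert covariance describes each entry of the SGA error matrix after a number of iterations that does not grow with the horizon. Simultaneous accuracy at all stages costs a factor $\log K$, which cannot be avoided by methods that see only sampled errors.

The bounds are entrywise, and no uniform bound in the spectral norm is asserted. The degree of the polynomial in $\kappa$ and $T$ has not been optimized. Horizon-free bounds remain open for tracking errors that depend on the whole past through the sampling clock.

## Appendix I: Local Moment Bounds

We use a form of Chung's lemma [8]. Let $0<c\le1$, $0\le a\le2$, $b\ge0$ and $z_n\ge0$. Then

$$z_{n+1}\le(1-c\alpha_{n+1})z_n+b\,\alpha_{n+1}n^{-a}\ \ (n\ge n_1)\quad\Longrightarrow\quad z_n\le c'\,(n_1^az_{n_1}+b)\,n^{-a},\tag{14}$$

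with $c'$ depending only on $c$ and $\varrho$. Indeed, a bound $z_n\le\bar z\,n^{-a}$ with $\bar z\ge2b/c$ passes from $n$ to $n+1$ once $2/n\le c\alpha_{n+1}/2$. Each of the finitely many earlier steps adds at most $b$. The same statement holds with $\beta_n$ and $\varrho'$.

The remainder of the Appendix concerns the recursion (7). The first result uses a recursion for moment generating functions, in the manner of [11].

**Proposition A.1:** For all $j$ and all $n,m\ge1$,
$$\mathsf E\exp\Big(\frac{(\delta_j^n)^2}{C\alpha_n}\Big)\le2,\qquad\mathsf E\exp\Big(\frac1C\sum_{n=1}^m(\delta_j^n)^2\Big)\le\exp(m^{1-\varrho}).$$

*Proof* Let $V_n=\|\delta^n\|_w^2\ge(\delta_j^n)^2$ and $b=4\kappa^2\sum_kw_k\le C$. By Prop. 3.3 (i),
$$V_{n+1}\le(1-\alpha_{n+1})V_n+2\alpha_{n+1}\xi_{n+1}+b\,\alpha_{n+1}^2,$$
where $\xi_{n+1}=\langle\delta^n,D^{n+1}\rangle_w$ satisfies $\xi_{n+1}^2\le bV_n$.

Set $c=(1-\varrho)/2$, $\vartheta=c/(2b)$ and $U_n=\vartheta V_n/\alpha_n$. Since $\alpha_{n+1}^{-1}-\alpha_n^{-1}\le\varrho$,
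$$U_{n+1}\le U_n-2c\vartheta V_n+2\vartheta\xi_{n+1}+\tfrac c2\alpha_n .$$
Hoeffding's lemma gives $\mathsf E[e^{2\vartheta\xi_{n+1}}\mid\mathcal F_n]\le e^{c\vartheta V_n}$, so
$$\mathsf E[e^{U_{n+1}}\mid\mathcal F_n]\le\exp\big((1-c\alpha_n)U_n+\tfrac c2\alpha_n\big).$$
As $U_1\le c/2$, Jensen's inequality and induction give $\log\mathsf E[e^{U_n}]\le\frac12$. This is the first bound.

The same inequality shows that $\exp\big(U_{m+1}+\sum_{n=1}^m(c\vartheta V_n-\frac c2\alpha_n)\big)$ is a supermartingale. The second bound follows from $\sum_{n\le m}\alpha_n\le m^{1-\varrho}/(2c)$. ∎

**Proposition A.2:** Let $\Phi_{i,n}=\prod_{l=i+1}^n(I-\alpha_lA)$. There is $n_1\le C$ such that, for $n_1\le i\le n$ and $0\le a\le1$,
$$\|\Phi_{i,n}\|_\infty\le C,\qquad\|\Phi_{n_1,n}\|_\infty+\sum_{l=n_1+1}^n\alpha_l^{1+a}\|\Phi_{l,n}\|_\infty\le C\alpha_n^a .$$

*Proof* By Prop. 3.3 (iv),
$$\|(I-\alpha A)v\|_w^2\le(1-\alpha+C\alpha^2)\|v\|_w^2\le(1-\alpha/4)^2\|v\|_w^2$$
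whenever $C\alpha\le\frac12$. This holds for $\alpha=\alpha_l$ with $l\ge n_1:=\lceil(2C)^2\rceil$. Since the center of $w$ is arbitrary, $\|\Phi_{i,n}\|_\infty\le C\prod_{l=i+1}^n(1-\alpha_l/4)$. Now apply (14). ∎

In applications of Prop. A.2, the indices $n\le n_1$ are covered by boundedness of the iterates.

**Proposition A.3:** Let $\{\mathsf m_n\}$ be a scalar $\mathcal F_n$-martingale with $\mathsf m_1=0$ and increments bounded by $2\kappa$. For all $k$ and $n\ge1$,
$$|\mathsf E[\mathsf m_n\delta_k^n]|\le C,\qquad|\mathsf E[\mathsf m_nr_k(\delta^n)]|\le C\sqrt{\alpha_n}.$$

*Proof* All bounds are entrywise. Write $\alpha=\alpha_{n+1}$, $D=D^{n+1}$ and $\xi=\mathsf m_{n+1}-\mathsf m_n$. Then $\delta^{n+1}=v+\alpha D$, where $v=(I-\alpha A)\delta^n+\alpha r(\delta^n)$ is $\mathcal F_n$-measurable.

Since $\varrho>\frac12$, the $L_2$ norm of $\mathsf m_n$ is at most $2\kappa\sqrt n\le C/\alpha$. Prop. A.1 therefore gives

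$$\mathsf E[\mathsf m_n\,O_p(\delta^n)]=O(\alpha^{p/2-1}),\qquad1\le p\le4.\tag{15}$$

The vector $y_n=\mathsf E[\mathsf m_n\delta^n]$ satisfies
$$y_{n+1}=(I-\alpha A)y_n+\alpha\,\mathsf E[\mathsf m_nr(\delta^n)+\xi D]=(I-\alpha A)y_n+O(\alpha).$$
Prop. A.2 with $a=0$ gives the first claim.

The matrix $\Omega_n=\mathsf E[\mathsf m_n\delta^n(\delta^n)^{\intercal}]$ satisfies
$$\Omega_{n+1}=\mathsf E[\mathsf m_nvv^{\intercal}]+\alpha^2\mathsf E[\mathsf m_nDD^{\intercal}]+\alpha\,\mathsf E[\xi(vD^{\intercal}+Dv^{\intercal})]+\alpha^2\mathsf E[\xi DD^{\intercal}].$$
By (15), the first term is $(I-\alpha A)\Omega_n(I-\alpha A)+O(\alpha^{3/2})$. Because $\mathsf E[\mathsf m_n]=0$, the second term equals
$$\alpha^2\tfrac{\kappa^2}N\,\mathsf E\big[\mathsf m_n(\Sigma_{\mathcal E}(\lambda^n)-\Sigma_{\mathcal E})\big],$$
which is $O(\alpha^{3/2})$ by Prop. 3.3 (iii) and (15). The third term is $O(\alpha^{3/2})$ by Prop. A.1, and the fourth is $O(\alpha^2)$.

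The map $\Omega\mapsto\Phi\Omega\Phi^{\intercal}$ multiplies the largest absolute entry by at most $\|\Phi\|_\infty^2$. Prop. A.2 with $a=\frac12$ thus gives $\Omega_n=O(\sqrt{\alpha_n})$. Finally, Prop. 3.3 (ii) and (15) give
$$\mathsf E[\mathsf m_nr_k(\delta^n)]=\operatorname{tr}(\Lambda_k\Omega_n)+O(\sqrt{\alpha_n})=O(\sqrt{\alpha_n}).\qquad∎$$
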